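\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Perception-feedback hovering and tracking for quadrotors from a gyro and gradients of unknown convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a quadrotor of known mass and non-spherical inertia whose only sensors are a biased gyro and body-frame vectors. The inertial references of these vectors are bounded Lipschitz fields, the negative gradients of unknown convex functions of position. Camera bearings to unknown landmarks have this form outside small balls around the landmarks. Position, velocity, attitude, depth and the direction of gravity are not measured. Suppose that the parallax at the goal is nondegenerate and that a nonnegative combination of the goal readings points straight up. Then one fixed controller, after a finite start-up, achieves exponential convergence to hover from every initial state, with bounded thrust and torque. For this class of scenes the condition is exact: without it, no sampled time-invariant controller that is differentiable at hover is even locally exponentially stabilizing in every scene. If arbitrary causal controllers are allowed, global hovering in every scene is possible exactly when a nontrivial nonnegative combination has no horizontal part. Finally, a switching controller tracks, globally and exponentially, any smooth bounded recorded flight that stays clear of free fall and has uniformly nondegenerate parallax, two noncollinear readings and a regularly varying upward combination. The global results assume exact measurements, permanent visibility and no disturbances. The fixed controller is also semiglobally robust to small noise and disturbances.
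\end{abstract}

\section{Introduction}

A quadrotor accelerates by pointing its thrust, so its position controller normally needs the position, the velocity and the attitude \citep{lee2010}. The attitude can be replaced by body-frame vector measurements that enter the feedback directly \citep{tayebi2013,roberts2013}. \citet{espindola2025} take this approach to position tracking with a biased gyro. Their controller uses GPS and at least two vectors whose inertial references are known and constant, and they list cameras among the sources of such vectors.

The direction to a feature at a finite distance, however, is neither known nor constant. It changes with the position of the vehicle. This parallax spoils the vector as an attitude reference, but it also carries position information. We ask when such vectors can replace both the attitude references and the GPS, if nothing is known about the scene beyond the readings at the goal and a bound on the parallax.

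Image-based control of underactuated vehicles goes back to \citet{hamel2002}, who combined the centroid of a spherical image with velocity and inertial direction information. The closest sensor suite to ours is that of \citet{lebras2011}, who use a camera and rate gyros with coupled observers and estimate a basin of attraction. \citet{plinval2017} obtain semiglobal stability under uncertain position measurements and apply it to planar targets. Global results are available for simpler vehicles. The average landmark vector of \citet{lambrinos2000} descends a sum of distances, and bearing laws reach its minimizer for integrators and unicycles \citep{trinh2015,lephan2024,cheah2026}; see also \citet{tron2014}. Those vehicles do not have to support their weight in an unknown direction. Flight without gravity sensing was demonstrated by \citet{croon2022}, with small oscillations caused by the loss of observability at hover.

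The present design hangs the vehicle from the scene by virtual strings of constant tension. The thrust vector is a fixed nonnegative combination of the measured vectors, plus a lead term. Together with gravity, this combination is the force of a convex potential whose minimum is the goal. The controller never needs to know where the vertical is. The results are the following.
\begin{enumerate}[(1)]
\item If the upward vertical lies in the cone of the goal readings and the parallax there is nondegenerate, this law brings the full rigid-body model to hover from every initial state, with bounded thrust and torque (Theorem~\ref{thm:hover}). No upper bound on the depths is used.
\item The hovering problem is characterized exactly for the class of convex scenes defined in Section~\ref{sec:problem} (Theorem~\ref{thm:iff}). A fixed controller for the whole class exists if and only if the cone condition holds. Some causal controller exists if and only if a nontrivial nonnegative combination of the goal readings has no horizontal part.
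\item If the cone condition holds along a recorded flight, with the regularity stated in Assumption A4, the flight can be tracked exponentially in position and attitude from every initial state (Theorem~\ref{thm:track}).
\end{enumerate}
We know of no earlier global result, and no earlier necessary and sufficient condition, for a quadrotor with these sensors in an unknown scene. Two ingredients are borrowed. The lead term is a discrete form of Hessian-driven damping \citep{alvarez2002}. The switching controllers search a countable list under a monitor, as in \citet{martensson1985} and \citet{fu1986}.

Section~\ref{sec:prel} describes the vehicle and its sensors, and Section~\ref{sec:problem} states the problems. Section~\ref{sec:design} develops the position and attitude loops and proves the main results. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes. Two longer arguments are in the appendix.

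\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The standard basis of $\RR^3$ is $e_x,e_y,e_z$, with $e_z$ pointing up. We write $a^\wedge a'=a\times a'$, and $(\cdot)^\vee$ is the inverse of $(\cdot)^\wedge$. The constant $C$ may change from line to line. A signal \emph{converges exponentially} if its distance to the limit is at most $Ce^{-\gamma t}$ for some $\gamma>0$. Unless stated otherwise, $C$ and $\gamma$ may depend on the scene and on the initial state.

\subsection{Quadrotor model}
The position $x$, velocity $v$, attitude $R\in SO(3)$ and body angular velocity $\omega$ obey
\begin{equation}\label{eq:model}
\dot x=v,\qquad m\dot v=-mge_z+fRe_z+f_d,\qquad \dot R=R\omega^\wedge,\qquad M\dot\omega=(M\omega)^\wedge\omega+\tau+\tau_d .
\end{equation}
The inputs are the thrust $f\ge0$ and the torque $\tau$. The constants $m$, $g$ and $M=M^T>0$ are known. The disturbances $f_d,\tau_d$ are zero except in Theorem~\ref{thm:hover}-(ii). With the specific thrust $u:=fRe_z/m$, we have $\ddot x=u-ge_z$.

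\subsection{Measurements}
The only measurements are
\begin{equation}\label{eq:meas}
\omega_g=\omega+b,\qquad v_i=R^Tr_i(x),\quad i=1,\dots,n .
\end{equation}
An accelerometer would read the known vector $(f/m)e_z$ and would add nothing. The list of fields $(r_1,\dots,r_n)$ is called the \emph{scene}.
\begin{itemize}
\item Assumption A1: $r_i=-\nabla\Phi_i$, where $\Phi_i:\RR^3\to\RR$ is convex and unknown. Each $r_i$ is $\ell$-Lipschitz and satisfies $\|r_i\|\le\bar r$, for known $\ell,\bar r>0$.
\item Assumption A2: The bias $b$ is an unknown constant, and $M$ is not a multiple of the identity.
\end{itemize}

Constant references correspond to linear $\Phi_i$. A landmark at an unknown point $p$ gives
\begin{equation}\label{eq:bearing}
r(x)=\frac{p-x}{\max\{\|p-x\|,\rho_0\}} .
\end{equation}
This is its bearing whenever it is at least $\rho_0$ away. It satisfies A1 with $\ell=1/\rho_0$, the potential being the Huber function of $\|p-x\|$. The same holds for the direction to the nearest point of a straight line. Assumption A1 is preserved by averaging. Hence $v_i$ may be the mean direction of a group of features, and the features within a group need not be matched between images.

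\section{Control problem statement}\label{sec:problem}

\emph{Hovering.} The goal $x_d$ is specified by one snapshot taken there at a level attitude. We align the inertial axes with that attitude, so the controller knows the vectors $r_{d,i}=r_i(x_d)$. Put $\tilde x=x-x_d$. The objective is to drive $\omega$ and
\[
d(t):=\|\tilde x\|+\|v\|+\|Re_z-e_z\|
\]
to zero.
\begin{itemize}
\item Assumption A3: There are weights $c_i\ge0$ such that
\begin{equation}\label{eq:cone}
\sum_{i=1}^n c_i\,r_{d,i}=ge_z .
\end{equation}
The function $\sum_ic_i\Phi_i$ is $C^2$ near $x_d$, with positive definite Hessian at $x_d$.
\end{itemize}
Condition \eqref{eq:cone} can be checked on the snapshot. The Hessian condition says that every displacement produces some parallax. No lower bound on the Hessian is known to the controller.

Given a snapshot with $\|r_{d,i}\|<\bar r$, let $\mathcal C$ be the class of all scenes that satisfy A1, agree with the snapshot, and have each $\Phi_i$ of class $C^2$ near $x_d$ with $H_i:=\nabla^2\Phi_i(x_d)>0$. We consider two kinds of controllers for this class.

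A \emph{causal controller} is any deterministic rule that computes $(f,\tau)$ from past and present measurements.

A \emph{fixed controller} reads the gyro continuously and the vectors at times $t_k=t_0+kh$. It has a finite-dimensional memory and applies the same rule in every period. Let $\chi_k$ collect $R$, $\omega$ and the memory at $t_k$. Then $\chi_{k+1}$ and the thrust moments
\begin{equation}\label{eq:moments}
J_{1,k}=\int_{t_k}^{t_{k+1}}(t_{k+1}-t)(u-ge_z)\,dt,\qquad J_{2,k}=\int_{t_k}^{t_{k+1}}(u-ge_z)\,dt
\end{equation}
are functions of $\chi_k$ and of the vectors $r_i(x(t_k))$. We require a nominal memory value for which hover at $(x_d,I)$, with $f\equiv mg$ and $\tau\equiv0$, is a fixed point, and we require these functions to be differentiable there. The controller \emph{holds hover} in a scene if there are $C,\gamma>0$ such that
\begin{equation}\label{eq:holds}
\|\tilde x(t_k)\|\le Ce^{-\gamma k}\big(\|v(t_0)\|+\|R(t_0)-I\|\big)
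\end{equation}
for all solutions that start at $x_d$ with $\omega=0$, nominal memory, and sufficiently small $\|v\|+\|R-I\|$. This is weaker than local exponential stability.

\medskip\noindent
\emph{Tracking.} A position $x_d(t)$, a yaw angle $\psi_d(t)$ and the recorded readings $r_{d,i}(t)=r_i(x_d(t))$ are given in advance for all $t\ge0$. Let $u_d=ge_z+\ddot x_d$ and $n_d=(\cos\psi_d,\sin\psi_d,0)^T$. Following \citet{lee2010}, let $\mathcal R(u,n)$ be the rotation with third column $u/\|u\|$ and second column $u^\wedge n/\|u^\wedge n\|$. Set $R_d=\mathcal R(u_d,n_d)$ and $\omega_d=(R_d^T\dot R_d)^\vee$. The objective is to drive $\tilde x$, $\tilde v=v-\dot x_d$, $R-R_d$ and $\omega-\omega_d$ to zero.
\begin{itemize}
\item Assumption A4:
\begin{enumerate}[(a)]
\item $x_d\in C^4$ and $\psi_d\in C^2$. The signals $x_d,\dot x_d,\dots,x_d^{(4)},\dot\psi_d,\ddot\psi_d$ are bounded, and $e_z^T\ddot x_d\ge-\mu_d$ with $0\le\mu_d<g$.
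\item $\max_{i,j}\|r_{d,i}^\wedge r_{d,j}\|$ is bounded away from zero.
\item Equation \eqref{eq:cone} holds for all $t$, with given bounded Lipschitz weights $c_i(t)\ge0$.
\item The $\Phi_i$ are $C^3$ near the closure of the path, and $H(t):=\sum_ic_i(t)\nabla^2\Phi_i(x_d(t))\ge\mu_0I$ for some unknown $\mu_0>0$.
\end{enumerate}
\end{itemize}

\section{Controller design}\label{sec:design}

\subsection{Positioning controller design}

Under A1 and A3, define
\[
y(x)=\sum_ic_ir_i(x),\qquad U(x)=\sum_ic_i\Phi_i(x)+ge_z^Tx+\text{const},\qquad L=\ell\sum_ic_i ,
\]
with the constant chosen so that $U(x_d)=0$. Then $y=ge_z-\nabla U$. The function $U$ is convex, its gradient is $L$-Lipschitz, and $\nabla U(x_d)=0$. It is strongly convex near $x_d$, and its derivative along each ray from $x_d$ is nondecreasing. Hence, for some $\mu>0$,
\begin{equation}\label{eq:growth}
\|\nabla U(x)\|\ge\mu\min\{\|\tilde x\|,1\},\qquad x\in\RR^3 .
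\end{equation}

Choose a period $h$ with $18Lh^2\le1$. Write $x_k=x(t_k)$ and $y_k=y(x_k)$. The position law is
\begin{align}
u_k&=3y_k-2y_{k-1},\qquad y_{-1}=u_{-1}=gR(t_0)e_z,\label{eq:law}\\
u(t_k+sh)&=\sigma_k(1-s)\,u_{k-1}+\sigma_k(s)\,u_k,\qquad 0\le s<1,\label{eq:hold}
\end{align}
with the profile
\[
\sigma_k(s)=\begin{cases}3s^2-2s^3&\text{if }\|u_k-u_{k-1}\|<\frac12\|u_{k-1}\|,\\[2pt]
\frac52\,\mathbf 1_{[3/5,\,4/5]}(s)&\text{otherwise.}\end{cases}
\]
The first profile moves the thrust smoothly. The second cuts it off in mid-period, so that the body can turn through any angle. Both satisfy
\begin{equation}\label{eq:sigma}
\int_0^1\sigma_k(s)\,ds=\frac12,\qquad\int_0^1s\,\sigma_k(s)\,ds=\frac7{20}.
\end{equation}
The sampled motion therefore does not depend on which profile is used. This removes the usual singularity at zero thrust.

\begin{proposition}[\bf Stability of the position subsystem]\label{prop:pos}
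Let $y=ge_z-\nabla U$, where $U$ is any convex function with $L$-Lipschitz gradient and minimum $0$ at $x_d$ that satisfies \eqref{eq:growth}. Let $18Lh^2\le1$. Suppose that $\ddot x=u-ge_z$ with \eqref{eq:law}--\eqref{eq:hold}, and that $u_{k-1}=\|u_{k-1}\|R(t_k)e_z$ for all $k\ge 0$.
\begin{enumerate}[(i)]
\item There is $C_*$ such that $d(t_{N+3})^2\le C_*d(t_0)^2/N$ for every integer $N\ge C_*(1+d(t_0)^2)$.
\item For each $\Lambda>0$ there are $C,\gamma>0$ such that $d(t_0)\le\Lambda$ implies
\[
\|\tilde x\|+\|v\|+\|u-ge_z\|\le Ce^{-\gamma(t-t_0)}d(t_0),\qquad t\ge t_0 .
\]
\end{enumerate}
The constants depend only on $g,L,h,\mu$ and, in (ii), on $\Lambda$.
\end{proposition}

\begin{proof}
Put $G_k=\nabla U(x_k)$, $\Delta_k=G_k-G_{k-1}$ and $Z_k=(\tilde x_{k-2},\tilde x_{k-1},\tilde x_k,\tilde x_{k+1})$. Integrating twice and using \eqref{eq:sigma} gives
\[
x_{k+1}-2x_k+x_{k-1}=\tfrac{h^2}{20}(3u_k+14u_{k-1}+3u_{k-2})-h^2ge_z .
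\]
Since $u_k-ge_z=2G_{k-1}-3G_k$ for $k\ge1$, we obtain
\begin{equation}\label{eq:rec}
x_{k+1}-2x_k+x_{k-1}=-\tfrac{h^2}{20}\big(9G_k+36G_{k-1}-19G_{k-2}-6G_{k-3}\big),\qquad k\ge3 .
\end{equation}
For $k\ge2$ define
\[
p_k=x_{k+1}-x_k+h^2\big(G_k-\tfrac{31}{20}\Delta_k-\tfrac3{10}\Delta_{k-1}\big),\qquad E_k=U(x_k)+\frac{\|p_k\|^2}{2h^2}.
\]
Then \eqref{eq:rec} reads $p_{k+1}=p_k-h^2G_{k+1}$. Also
\[
x_{k+1}-x_k-p_k=h^2(D_k-G_{k+1}),\qquad D_k:=\Delta_{k+1}+\tfrac{31}{20}\Delta_k+\tfrac3{10}\Delta_{k-1}.
\]
Every convex function with $L$-Lipschitz gradient satisfies \citep[Theorem 2.1.5]{nesterov2004}
\[
U(x_{k+1})-U(x_k)\le G_{k+1}^T(x_{k+1}-x_k)-\tfrac1{2L}\|\Delta_{k+1}\|^2 .
\]
As $1/(2L)\ge9h^2$, it follows that
\begin{align*}
h^{-2}(E_{k+1}-E_k)&\le-\tfrac12\|G_{k+1}\|^2+G_{k+1}^TD_k-9\|\Delta_{k+1}\|^2\\
&\le-\tfrac14\|G_{k+1}\|^2+\|D_k\|^2-9\|\Delta_{k+1}\|^2 .
\end{align*}
By Cauchy--Schwarz, $\|D_k\|^2\le3\|\Delta_{k+1}\|^2+5\|\Delta_k\|^2+\|\Delta_{k-1}\|^2$. Hence $V_k:=E_k+h^2(6\|\Delta_k\|^2+\|\Delta_{k-1}\|^2)$ satisfies $V_{k+1}-V_k\le-\frac{h^2}4\|G_{k+1}\|^2$. Since $0\le V_k\le C\|Z_k\|^2$, there is $C_1$ with
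\begin{equation}\label{eq:sum}
\sum_{j>k}\|G_j\|^2\le C_1\|Z_k\|^2,\qquad k\ge2 .
\end{equation}

Let $N\ge C_2(1+\|Z_k\|^2)$ with $C_2$ large, and let $N'=\lfloor N/8\rfloor$. Split the indices $k+1,\dots,k+4N'$ into $N'$ consecutive blocks of four. On one block, say $\{j-2,\dots,j+1\}$, the squared gradients sum to at most $C_1\|Z_k\|^2/N'<\mu^2$. By \eqref{eq:growth}, $\|Z_j\|^2\le C_1\|Z_k\|^2/(\mu^2N')$. Applying \eqref{eq:sum} at $j$ gives $\sum_{l>j}\|G_l\|^2\le C_1^2\|Z_k\|^2/(\mu^2N')<\mu^2$. A second use of \eqref{eq:growth} yields
\begin{equation}\label{eq:decay}
\|Z_{k+N}\|^2\le C_2\|Z_k\|^2/N\qquad\text{whenever }N\ge C_2(1+\|Z_k\|^2).
\end{equation}

It remains to bound the motion between samples. If the second profile is used, then $u_{k-1}$ or $u_k$ is at distance at least $g/5$ from $ge_z$. So, for either profile,
\begin{equation}\label{eq:between}
\|u(t)-ge_z\|\le C\big(\|u_{k-1}-ge_z\|+\|u_k-ge_z\|\big),\qquad t_k\le t<t_{k+1}.
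\end{equation}
Consequently $\|Z_2\|\le Cd(t_0)$, and $\tilde x$, $v$ and $u-ge_z$ obey the same bound on $[t_0,t_2)$. For $k\ge2$, these three signals on $[t_k,t_{k+1})$, and also $d(t_{k+1})$, are bounded by $C\|Z_k\|$. Now (i) follows from \eqref{eq:decay}. For (ii), choose $N$ so that \eqref{eq:decay} halves $\|Z_k\|$ on the ball of radius $C\Lambda$, and iterate. The intermediate steps are controlled because \eqref{eq:rec} is globally Lipschitz.
\end{proof}

\subsection{Attitude controller design}

\emph{Start-up.} The controller begins by removing the bias and stopping the rotation. During this phase $f=mg$.

\begin{lem}[\bf Bias removal and braking]\label{lem:start}
Under A2 and for any $\tau_0>0$, a torque with $\|\tau\|\le\tau_0$ that uses only $\omega_g$ determines $b$ and achieves $\omega=0$ in finite time.
\end{lem}
\begin{proof}
The map $q(\omega)=(M\omega)^\wedge\omega$ is quadratic, so $q(\omega_g-b)=q(\omega_g)-Dq(b)\omega_g+q(b)$. Therefore
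\[
M\big(\omega_g(t)-\omega_g(0)\big)-\int_0^t\big(\tau+q(\omega_g)\big)=-Dq(b)\int_0^t\omega_g+t\,q(b),
\]
and the left side is known. Apply $\tau=0,\tau_0e_x,\tau_0e_y,\tau_0e_z$ on four consecutive intervals. The three jumps of $\dot\omega_g$ span $\RR^3$, so $t$ and the components of $\int_0^t\omega_g$ are linearly independent functions. Least squares thus gives $Dq(b)$ exactly. In principal axes, its off-diagonal entries are $\pm(M_i-M_j)b_i$ for all $i\ne j$. By A2 they determine $b$. Finally, $\tau=-\tau_0M\omega/\|M\omega\|$ decreases $\|M\omega\|$ at the rate $\tau_0$.
\end{proof}

\noindent\emph{On-board frame.} Let $\hat\omega$ be the gyro reading minus the identified bias. From the end of the start-up, integrate $\dot{\hat R}=\hat R\hat\omega^\wedge$ with initial value $I$. Then $Q:=R\hat R^T$ is a constant, unknown rotation, and $\hat Rv_i=Q^Tr_i(x)$. The law \eqref{eq:law}--\eqref{eq:hold} commutes with rotations. Evaluated with $\hat Rv_i$ and $\hat R$ in place of $r_i$ and $R$, it produces $\hat u_k=Q^Tu_k$ and $\hat u=Q^Tu$. Knowledge of $Q$ is not needed.

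\medskip\noindent\emph{Planned attitude.} Set $R_p(t_0)=\hat R(t_0)$. In a period with the first profile, rotate $R_p$ about the fixed axis $\hat u_{k-1}^\wedge\hat u_k$ so that $R_pe_z=\hat u/\|\hat u\|$; if this axis vanishes, $R_p$ stays constant. In a period with the second profile, keep $R_p$ constant except for $s\in[2/5,3/5]$. On that interval, turn $R_pe_z$ onto the direction of $\hat u_k$ about a fixed axis, by an angle at most $\pi$, with the cubic rest-to-rest profile. No turn is made if $\hat u_k=0$.

Put $\omega_p=(R_p^T\dot R_p)^\vee$, $\tilde R=R_p^T\hat R$ and $\tilde\omega=\hat\omega-\tilde R^T\omega_p$. The inputs are
\begin{equation}\label{eq:inputs}
f=m\|\hat u\|,\qquad
\tau=-(M\hat\omega)^\wedge\hat\omega+M\big(\tilde R^T\dot\omega_p-\tilde\omega^\wedge\tilde R^T\omega_p-\tilde\omega-(\tilde R-\tilde R^T)^\vee\big).
\end{equation}

\begin{proposition}[\bf Exact realization of the thrust]\label{prop:att}
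For every sequence $\hat u_k$, the rate $\omega_p$ is continuous and vanishes at each $t_k$, and $\omega_p,\dot\omega_p$ are bounded in terms of $h$ alone. If $\omega(t_0)=0$, then \eqref{eq:inputs} gives $R=QR_p$ for all $t\ge t_0$. The specific thrust is then \eqref{eq:hold}, $u_{k-1}=\|u_{k-1}\|R(t_k)e_z$, and $\tau$ is bounded in terms of $M$ and $h$.
\end{proposition}
\begin{proof}
With the first profile, $\|\hat u\|\ge\|\hat u_k-\hat u_{k-1}\|$ and $\hat u\neq0$. Hence $\|\dot{\hat u}\|\le\frac3{2h}\|\hat u\|$ and $\|\ddot{\hat u}\|\le\frac6{h^2}\|\hat u\|$. Identify the plane of rotation with $\mathbb C$. The rotation angle is $\operatorname{Im}\log\hat u$ up to a constant, so $\|\omega_p\|\le3/(2h)$ and $\|\dot\omega_p\|\le9/h^2$. Also $\dot{\hat u}=0$ at both ends of the period. With the second profile, the claims about $\omega_p$ hold by construction. In both cases $\hat u=\|\hat u\|R_pe_z$ and $\hat u_k=\|\hat u_k\|R_p(t_{k+1})e_z$. Substituting \eqref{eq:inputs} into \eqref{eq:model} gives
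\begin{equation}\label{eq:atterr}
\dot{\tilde R}=\tilde R\tilde\omega^\wedge,\qquad\dot{\tilde\omega}=-\tilde\omega-(\tilde R-\tilde R^T)^\vee .
\end{equation}
The solution starts at the equilibrium $(I,0)$ and stays there.
\end{proof}

\subsection{Main results}

\begin{theorem}[\bf Global hovering]\label{thm:hover}
Assume A1--A3 and $18Lh^2\le1$.
\begin{enumerate}[(i)]
\item Apply the start-up of Lemma~\ref{lem:start} and then \eqref{eq:law}, \eqref{eq:hold} and \eqref{eq:inputs}. For every initial state and every bias, $\tilde x$, $v$, $Re_z-e_z$ and $\omega$ converge exponentially to zero. The inputs have bounds that are independent of the initial state, the bias and the scene.
\item For each scene and each $\Lambda>0$ there are $C,\gamma,\delta_0>0$ with the following property. Let the feedback start at $t_0$ with $d(t_0)\le\Lambda$. Suppose that $\omega(t_0)$, $f_d$, $\tau_d$, the gyro error $\hat\omega-\omega$ and the errors in the $v_i$ are bounded in norm by $\delta\le\delta_0$. Then
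\[
\|\tilde x(t)\|+\|v(t)\|\le Ce^{-\gamma(t-t_0)}d(t_0)+C\delta,\qquad t\ge t_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:start} and Proposition~\ref{prop:att}, Proposition~\ref{prop:pos} applies from a finite time on. Thus $\tilde x$, $v$ and $u_k-ge_z$ converge exponentially to zero. Eventually only the first profile is used, and then $Re_z=u/\|u\|$ and $\|\omega\|\le\|\dot u\|/\|u\|$. This proves convergence. The torque bound is in Lemma~\ref{lem:start} and Proposition~\ref{prop:att}, and $f\le\frac{25}2m\bar r\sum_ic_i$.

(ii) The equilibrium of \eqref{eq:atterr} is locally exponentially stable, since its linearization is $\ddot\theta+\dot\theta+2\theta=0$. The signals $\omega_p,\dot\omega_p$ are bounded whatever the measurements are. In the variables $(\tilde R,\omega-\tilde R^T\omega_p)$, the errors therefore perturb \eqref{eq:atterr} and its initial condition by $O(\delta)$. Hence $\tilde R=I+O(\delta)$ for all time if $\delta_0$ is small.

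The rotation $Q$ now drifts, with $\|\dot Q\|\le\delta$. On any two consecutive periods, however, $\hat u$ is a combination of only four consecutive samples, with bounded scalar coefficients. So the true acceleration differs by $O(\delta)$ from the one given by \eqref{eq:law}--\eqref{eq:hold} with exact samples and with the profiles actually selected. It follows that \eqref{eq:rec} and \eqref{eq:between} hold up to $O(\delta)$, and $\|Z_2\|\le C(d(t_0)+\delta)$. On a fixed ball containing $Z_2$, take $N$ as in the proof of Proposition~\ref{prop:pos}-(ii). Since \eqref{eq:rec} is globally Lipschitz,
\[
\|Z_{k+N}\|\le\tfrac12\|Z_k\|+C\delta .
\]
For small $\delta_0$ these iterates stay in the ball, and the estimate follows.
\end{proof}

The next two theorems run the hovering law repeatedly. By \emph{stage $j$} we mean a run that starts at a time $T_j$ with $\omega=0$, is initialized as in \eqref{eq:law}, and lasts $3+\lceil j(1+T_j)^4\rceil$ periods. The frame $\hat R$ is not reset between stages. Bounded thrust implies $\|x(t)\|+\|v(t)\|\le C(1+t)^2$. Consider the stages whose potentials have minimizers in a fixed bounded set and satisfy \eqref{eq:growth} with a common $\mu$. By Proposition~\ref{prop:pos}-(i), for large $j$ such a stage ends with
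\begin{equation}\label{eq:stage}
d\le C/\sqrt j,\qquad\omega=0,
\end{equation}
where $d$ is measured from the minimizer of that stage.

\begin{theorem}[\bf Exact conditions for hovering]\label{thm:iff}
Fix a snapshot with $\|r_{d,i}\|<\bar r$. Let the bias be known, or removed by Lemma~\ref{lem:start}.
\begin{enumerate}[(i)]
\item A fixed controller that holds hover in every scene of $\mathcal C$ exists if and only if $\sum_ic_ir_{d,i}=ge_z$ for some $c_i\ge0$.
\item A causal controller that achieves $x(t)\to x_d$ from every initial state in every scene of $\mathcal C$ exists if and only if $\sum_ic_ir_{d,i}\in\RR e_z$ for some $c_i\ge0$, not all zero. It can then be chosen with bounded thrust and torque.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If \eqref{eq:cone} holds, every scene of $\mathcal C$ satisfies A3. The feedback of Theorem~\ref{thm:hover} has the memory $(\hat R,R_p,Q^Ty_{k-1},\|u_{k-1}\|)$. Near hover it uses the first profile and depends smoothly on its data, so it is a fixed controller. Theorem~\ref{thm:hover}-(ii) with $\delta=0$ gives \eqref{eq:holds}. Necessity is proved in Appendix~\ref{app:nec}.

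\smallskip
(ii) \emph{Necessity.} Write $r_{d,i}=q_i+\alpha_ie_z$ with $q_i$ horizontal. If the condition fails, then $0$ is outside the convex hull of the $q_i$. Hence some horizontal unit vector $\nu$ has $\nu^Tq_i>0$ for all $i$. For $\epsilon,D>0$, place the origin so that $x_d=-D\nu$, and set
\[
S_i=\frac{q_iq_i^T}{\nu^Tq_i}+\epsilon(I-\nu\nu^T),\qquad
\Phi_i(x)=-\alpha_ie_z^Tx+\sqrt{(\epsilon+\nu^Tq_i)(\epsilon D^2+x^TS_ix)} .
\]
Here $S_i>0$ and $S_i\nu=q_i$. So $\nabla^2\Phi_i>0$ and $r_i(x_d)=r_{d,i}$. The gradient of the square root lies in an ellipsoid that is independent of $D$ and tends to the segment $[-q_i,q_i]$ as $\epsilon\to0$. Thus $\|r_i\|\le\bar r$ for small $\epsilon$. For fixed $\epsilon$ the Hessians are uniformly $O(1/D)$, so the scene belongs to $\mathcal C$ for large $D$.

The scene is invariant under the half-turn $P=\operatorname{diag}(-1,-1,1)$. If $(x,v,R,\omega)$ is a closed-loop solution, then $(Px,Pv,PR,\omega)$ is one with the same measurements and inputs. Both cannot converge to $x_d$, because $Px_d\ne x_d$.

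\smallskip
\emph{Sufficiency.} Let $\sum_ic_ir_{d,i}=\varsigma ge_z$ and $y=\sum_ic_ir_i$. Each stage uses $y+o$ in place of $y$, where the offset $o$ is constant in the on-board frame. We write all vectors in inertial coordinates. The correct offset is $o^*=(1-\varsigma)ge_z$, whose on-board coordinates are unknown. Offsets are projected onto the ball of radius $\|o^*\|+1$, which bounds the thrust.

For $o$ in a small closed ball $\mathcal O$ about $o^*$, the potential $\sum_ic_i\Phi_i+(ge_z-o)^Tx$ has a minimizer $x_o$, by the inverse function theorem. It depends continuously on $o$, with $x_{o^*}=x_d$ and $y(x_o)=ge_z-o$. Inequality \eqref{eq:growth} holds about $x_o$ with a common $\mu$, so \eqref{eq:stage} applies. Counting time from the end of the start-up, the controller also computes
\begin{equation}\label{eq:gbar}
\bar g(t)=\frac2{t^2}\int_0^t(t-s)u(s)\,ds=ge_z+\frac2{t^2}\big(x(t)-x(0)-tv(0)\big).
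\end{equation}

List all pairs $(o,\mathcal B)$ of an offset and a closed ball with rational on-board data, each pair infinitely often. A \emph{round} takes the next pair and runs a stage with offset $o$. After every stage, the final value of $y$ is recorded and two conditions are tested: this value lies in $\mathcal B$, and $\mathcal B$ lies in the interior of the convex hull of all recorded values. If both hold, the round continues with a stage whose offset is $(1-\varsigma)\bar g$. Otherwise a new round begins.

Suppose that every round ends. By \eqref{eq:stage}, the recorded values accumulate at every point of $ge_z-\mathcal O$, which is a neighborhood of $y(x_d)$. So, from some time on, the interior of their hull contains a listed ball $\mathcal B$ with $y(x_d)\in\operatorname{int}\mathcal B$. Shrink $\mathcal O$ so that $ge_z-\mathcal O\subset\operatorname{int}\mathcal B$. By \eqref{eq:stage} and \eqref{eq:gbar}, every sufficiently late stage with offset in $\mathcal O$ ends with $y\in\mathcal B$ and $(1-\varsigma)\bar g\in\mathcal O$. A late round with this $\mathcal B$ and with $o\in\mathcal O$ then never ends, which is a contradiction.

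Hence some round never ends. Its ball $\mathcal B$ lies in the interior of the hull of finitely many values $y(x^a)$. There is then $\rho>0$ such that, whenever $y(x)\in\mathcal B$, some $a$ has $(y(x)-y(x^a))^Tx\ge\rho\|x\|$. Convexity gives $(y(x)-y(x^a))^T(x-x^a)\le0$. Together these show that $\{x:y(x)\in\mathcal B\}$ is bounded. By \eqref{eq:gbar} the offsets converge to $o^*$, and by \eqref{eq:stage} the states at the ends of the stages converge to hover at $x_d$. Proposition~\ref{prop:pos}-(ii) extends this convergence to all times.
\end{proof}

\noindent\emph{The tracking law.} Assume now A4, put $L=\ell\sup_t\sum_ic_i(t)$, and keep $18Lh^2\le1$. The vehicle will wait at a point that the reference has not yet reached, and then join the reference at a launch time $t_*$. Fix a smooth nonincreasing $\varphi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Compose $x_d$, $\psi_d$, $r_{d,i}$ and $c_i$ with
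\[
\vartheta(t)=t+\int_t^\infty\varphi\big((s-t_*)/T_0\big)\,ds .
\]
The \emph{retimed} reference starts from rest at $t_*$ and equals the original one after $t_*+T_0$. We have $0\le\dot\vartheta\le1$ and $|\ddot\vartheta|\le C/T_0$. For a large fixed $T_0$, it therefore satisfies A4 with bounds independent of $t_*$, and $e_z^Tu_d\ge(g-\mu_d)/2$. In the formulas below the reference is the retimed one.

Let $Y$ be the matrix with columns $r_i(x)$ and $r_i(x)^\wedge r_j(x)$, and let $Y_d$ be its value on the reference. By A4-(b), $Y_dY_d^T$ is uniformly positive definite. Thus $A:=YY_d^T(Y_dY_d^T)^{-1}$ satisfies $\|A-I\|\le C\|\tilde x\|$. With $y=\sum_ic_i(t)r_i(x)$ and gains $\kappa\ge1$, $\lambda>0$, set
\begin{equation}\label{eq:tracker}
\begin{gathered}
u=Bu_d+\frac{\kappa^2w+6\kappa\dot w}{16L},\qquad
\Big(1+\frac1\kappa\frac d{dt}\Big)^2B=A,\qquad
\Big(1+\frac1\kappa\frac d{dt}\Big)^3w=y-\hat g,\\
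\hat g=\zeta-B\xi,\qquad\dot\zeta=\lambda(u-\zeta),\qquad\dot\xi=\lambda(\ddot x_d-\xi).
\end{gathered}
\end{equation}
At $t_*$ take $B=A$, $\zeta=gRe_z$ and $w=16L\kappa^{-2}g(R-A)e_z$, with $\dot B,\dot w,\ddot w,\xi$ equal to zero. Then $u(t_*)=gRe_z$ and $\dot u(t_*)=0$. The planned attitude is
\[
QR_p=\mathcal R(u,Bn_d)\exp(\psi e_z^\wedge),\qquad\ddot\psi+2\dot\psi+\psi=0,
\]
where $\dot\psi(t_*)=0$ and $\psi(t_*)\in[-\pi,\pi]$ makes $R_p(t_*)=\hat R(t_*)$. On board, $Y,y,A,B,w,u,\zeta,\hat g$ and $R$ are replaced by their left products with $Q^T$. This leaves the equations unchanged and eliminates $Q$. Two derivatives of $u$ and $B$ are available from \eqref{eq:tracker} without differentiating a measurement. If $\omega(t_*)=0$, then \eqref{eq:inputs} realizes $u$ exactly, as in Proposition~\ref{prop:att}.

The law is used only while
\begin{equation}\label{eq:monitor}
\mathcal M(t):=\operatorname{dist}(B,SO(3))+\|\dot B\|+\|\ddot B\|+\sum_{l=0}^3\|w^{(l)}\|<\epsilon e^{-\epsilon(t-t_*)} .
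\end{equation}
Since $\|u_d^\wedge n_d\|\ge e_z^Tu_d$, there is $\epsilon_0>0$, depending only on $L$ and the reference, such that \eqref{eq:monitor} and $\epsilon\kappa^2\le\epsilon_0$ imply $\|u^\wedge Bn_d\|\ge(g-\mu_d)/4$. The signals $u$ and $B$ and their first two derivatives are then uniformly bounded, and hence so are $f$ and $\tau$. Call a rational triple $(\kappa,\lambda,\epsilon)$ \emph{admissible} if $\kappa\ge1$, $\lambda>0$ and $0<\epsilon\kappa^2\le\epsilon_0$.

\begin{lem}[\bf Local tracking]\label{lem:local}
For each scene satisfying A1 and A4 there are an admissible triple and $\delta_1>0$, both independent of $t_*$, such that $\omega(t_*)=0$ and $d(t_*)\le\delta_1$ imply \eqref{eq:monitor} for all $t\ge t_*$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

List the admissible triples so that each occurs infinitely often. After the start-up, \emph{attempt $j$} consists of three steps.
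\begin{enumerate}
\item Brake to $\omega=0$ as in Lemma~\ref{lem:start}.
\item Run stage $j$ with the constant weights that belong to the starting point of the retimed reference. Here $t_*$ is the end time of the stage, which is known when the stage begins.
\item Run \eqref{eq:tracker} with the $j$th triple. As soon as \eqref{eq:monitor} fails, begin attempt $j+1$.
\end{enumerate}

\begin{theorem}[\bf Global tracking]\label{thm:track}
Assume A1, A2 and A4, and let the vectors be measured continuously. For every initial state and every bias, this controller makes finitely many attempts, and $\tilde x$, $\tilde v$, $R-R_d$ and $\omega-\omega_d$ converge exponentially to zero. The controller and the bounds on $f$ and $\tau$ depend on the scene only through the recorded data, $\ell$ and $\bar r$.
\end{theorem}

\begin{proof}
The inputs are uniformly bounded in each step, and each attempt lasts at least one period. So the solution exists for all time.

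Suppose that there are infinitely many attempts. The goals of their stages lie on the bounded path, and by A4-(d) their potentials satisfy \eqref{eq:growth} with a common $\mu$. By \eqref{eq:stage}, $d(t_*)\to0$ as $j\to\infty$. A late attempt with the triple of Lemma~\ref{lem:local} then never ends, which is a contradiction.

Thus \eqref{eq:monitor} holds forever in some attempt, possibly with a different triple. We show that this alone forces tracking. All limits below are exponential. By \eqref{eq:monitor}, $B$ has a limit $B_\infty$, and $u-B_\infty u_d\to0$ and $y-\hat g\to0$. The signal $\zeta-B_\infty\xi$ is the output of a stable first-order filter with input $u-B_\infty\ddot x_d\to gB_\infty e_z$, and $\xi$ is bounded. Hence
\[
y-ge_z\to\beta:=g(B_\infty-I)e_z .
\]
On the other hand, $\ddot{\tilde x}-\beta-(B_\infty-I)\ddot x_d\to0$, so $\tilde x=\frac12\beta t^2+O(t)$. Convexity and \eqref{eq:cone} give $(y-ge_z)^T\tilde x\le0$ at all times. Dividing by $t^2$ and passing to the limit yields $\beta=0$.

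Now \eqref{eq:growth} gives $\tilde x\to0$. Therefore $A\to I$ and $B_\infty=I$. Then $\ddot{\tilde x}\to0$, and $\tilde v\to0$ by interpolation. Finally $u-u_d$, $B-I$, $\psi$ and their first derivatives tend to zero, which gives $R-R_d\to0$ and $\omega-\omega_d\to0$.
\end{proof}

\begin{remark}[Scope of the converse results]
Theorem~\ref{thm:iff} concerns the whole class $\mathcal C$, which contains scenes with arbitrarily weak parallax. It does not rule out controllers for smaller classes, such as planar targets of bounded depth or individually matched point landmarks.
\end{remark}

\begin{remark}[Practical issues]
Occlusions, a limited field of view and collisions are not modeled. For true bearings, the theorems cover the solutions that stay at least $\rho_0$ from the landmarks. The input bounds are uniform but have not been optimized, and the second profile demands fast turns. The calibration of Lemma~\ref{lem:start} relies on the exact rotational model, although a small residual bias is covered by Theorem~\ref{thm:hover}-(ii). No robustness to noise is claimed for the switching controllers of Theorems~\ref{thm:iff}-(ii) and~\ref{thm:track}.
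\end{remark}

\section{Examples}\label{sec:ex}

\emph{Scenario 1. Looking up.} At the goal, two lamps are seen $45^\circ$ from the zenith, on opposite sides and at unknown distances $d_i>\rho_0$. Then \eqref{eq:cone} holds with $c_1=c_2=g/\sqrt2$, and the Hessian $\sum_ic_i(I-r_{d,i}r_{d,i}^T)/d_i$ is positive definite. For $\rho_0=1$\,m and $g=9.81$\,m/s$^2$, the condition $18Lh^2\le1$ holds at 16 frames per second. Theorem~\ref{thm:hover} applies however far away the lamps are. The weights are equal, so the lamps need not be told apart.

\medskip\noindent\emph{Scenario 2. Looking down.} All goal readings point below the horizon, and their cone contains $-e_z$. By Theorem~\ref{thm:iff}, global hovering in all of $\mathcal C$ is possible with switching, but no fixed controller holds hover in all of $\mathcal C$.

\medskip\noindent\emph{Scenario 3. Looking ahead.} All goal readings have a positive component along $e_x$. Then no causal controller achieves global hovering in all of $\mathcal C$.

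\medskip\noindent\emph{Scenario 4. Two known constant vectors.} Keep the two references of \citet{espindola2025}. Their measurements and their cross product provide $R^Ta$ for any constant vector $a$. Add one camera vector with $H_1>0$, in any direction, and use the constant field $ge_z-r_{d,1}$, suitably scaled, as a second vector. Then A3 holds, so the camera replaces the GPS for global hovering.

\section{Conclusion}\label{sec:conc}

In the ideal rigid-body model, a biased gyro and gradients of unknown convex potentials suffice for global hovering and tracking, provided that the parallax is nondegenerate and the readings surround the upward vertical, as specified in A3 and A4. For hovering in the class $\mathcal C$, the cone of the goal readings decides exactly whether a fixed controller exists and whether any controller exists. The corresponding exact condition for tracking, and designs that respect visibility constraints, remain to be found.

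\appendix

\section{Necessity in Theorem~\ref{thm:iff}-(i)}\label{app:nec}

Let a fixed controller hold hover in every scene of $\mathcal C$. For any matrices $H_i>0$ and all small $\epsilon>0$, the potentials
\[
\Phi_i=-r_{d,i}^T\tilde x+\epsilon\sqrt{1+\tilde x^TH_i\tilde x}
\]
define a scene of $\mathcal C$ with Hessians $\epsilon H_i$ at the goal.

\medskip\noindent\emph{Step 1: linearization.} Linearize the period map at hover, in a scene with Hessians $\epsilon H_i$. The perturbation of $r_i(x_k)$ is $-\epsilon H_i\tilde x_k$, and
\[
\tilde x_{k+1}=\tilde x_k+hv(t_k)+J_{1,k},\qquad v(t_{k+1})=v(t_k)+J_{2,k}.
\]
Let $X,J_1,J_2$ be the $z$-transforms of $\tilde x_k,J_{1,k},J_{2,k}$, and put $s=(z-1)/h$. Let $K_i(s)$ be the transfer matrix of the linearized $\chi$-subsystem from the perturbation of $r_i$ to $h^{-2}((z-1)J_1+hJ_2)$. It is real rational and does not depend on the scene.

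Rotate the hover attitude and all the vectors $r_{d,i}$ by $\exp(\theta^\wedge)$. The measurements do not change, so the thrust stays at $g\exp(\theta^\wedge)e_z$. In the linearization, the initial attitude error $\theta$ and the constant inputs $\theta^\wedge r_{d,i}$ therefore produce the moments of the constant acceleration $g\theta^\wedge e_z$. By superposition, the closed-loop response to the initial errors $\theta$ and $v(t_0)$ satisfies
\begin{equation}\label{eq:ztr}
\big(s^2I+\epsilon K(s)\big)X=\frac zh\,v(t_0)+\frac z{z-1}\Big(\frac{z+1}2\,g\theta^\wedge e_z-\sum_iK_i(s)\theta^\wedge r_{d,i}\Big),
\end{equation}
where $K=\sum_iK_iH_i$. Differentiating \eqref{eq:holds} with respect to the initial errors shows that the linearized response decays exponentially. So $X$ has no pole in $|z|\ge1$. Take $\theta=0$ and $v(t_0)$ arbitrary, and note that $\operatorname{Re}s>0$ implies $|z|>1$. It follows that
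\begin{equation}\label{eq:det}
\det\big(s^2I+\epsilon K(s)\big)\ne0
\end{equation}
for all small $\epsilon>0$ and all $s$ with $\operatorname{Re}s>0$ that are not poles of the $K_i$.

\medskip\noindent\emph{Step 2: the static gains exist.} On a small half-disc $\{\operatorname{Re}s>0,\ |s|<s_0\}$, the eigenvalues of $K(s)$ are holomorphic and have Puiseux expansions. Each is identically zero or has the form $\lambda(s)=as^{-q}(1+o(1))$, with $a\ne0$ and $q$ rational. Suppose that $q>0$, or that $q=0$ and $a\notin(0,\infty)$. Then $\xi^{2+q}=-a$ has a root with $\operatorname{Re}\xi>0$. With $s=\epsilon^{1/(2+q)}\xi$,
\[
\epsilon^{-2/(2+q)}\big(s^2+\epsilon\lambda(s)\big)\to\xi^2+a\xi^{-q}\qquad(\epsilon\to0)
\]
locally uniformly in the right half-plane. By Hurwitz's theorem, $s^2+\epsilon\lambda(s)$ has a zero in the half-disc for small $\epsilon$. This contradicts \eqref{eq:det}. Hence every eigenvalue of $K(s)$ has a limit in $[0,\infty)$ as $s\to0$.

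In particular, $\tr K$ and $\tr K^2$ have no pole at $0$. Their Laurent coefficients are polynomials in the entries of the $H_i$, so the same holds for all symmetric $H_i$. The statement for $\tr K$ shows that the symmetric part $K_i^{\rm s}$ of each $K_i$ has no pole at $0$. For real $s$ we have $\tr K_i^2=\|K_i^{\rm s}\|_F^2-\|K_i-K_i^{\rm s}\|_F^2$, so the skew part has none either. Thus $\Gamma_i:=K_i(0)$ exists. By continuity,
\begin{equation}\label{eq:spec}
\sum_i\Gamma_iH_i\ \text{ has its spectrum in }[0,\infty)\ \text{ for all }H_i\ge0 .
\end{equation}
The left side of \eqref{eq:ztr} is now bounded near $z=1$, and therefore
\begin{equation}\label{eq:equiv}
\sum_i\Gamma_i\theta^\wedge r_{d,i}=g\,\theta^\wedge e_z\qquad\text{for all }\theta\in\RR^3 .
\end{equation}

\medskip\noindent\emph{Step 3: the static gains are proportional.} By \eqref{eq:equiv}, some $\Gamma_i$ is nonzero. Fix it and put $S=\Gamma_i^T$. Taking a single rank-one Hessian in \eqref{eq:spec} gives $p^T\Gamma_jp\ge0$ for all $j$ and $p$. For $t>0$, the matrix $t\Gamma_ipp^T+t^{-1}\Gamma_jp'p'^T$ has real spectrum by \eqref{eq:spec}. Its nonzero eigenvalues are those of
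\[
\begin{bmatrix}t\,p^T\Gamma_ip&t^{-1}p^T\Gamma_jp'\\ t\,p'^T\Gamma_ip&t^{-1}p'^T\Gamma_jp'\end{bmatrix}.
\]
The discriminant of this matrix is therefore nonnegative:
\[
\big(t\,p^T\Gamma_ip-t^{-1}p'^T\Gamma_jp'\big)^2+4(p^T\Gamma_jp')(p^TSp')\ge0 .
\]
The infimum of the first term over $t>0$ is zero. So $(p^T\Gamma_jp')(p^TSp')\ge0$ for all $p,p'$.

A linear form whose product with a nonzero linear form is nonnegative everywhere is a nonnegative multiple of it. On a product of balls where $p^TSp'\ne0$, the ratio $p^T\Gamma_jp'/p^TSp'$ is thus independent of $p$, and likewise of $p'$. Hence $\Gamma_j=\kappa_jS$ with $\kappa_j\ge0$, for every $j$.

\medskip\noindent\emph{Step 4: the cone condition.} With $r_*=\sum_j\kappa_jr_{d,j}$, equation \eqref{eq:equiv} becomes $S\theta^\wedge r_*=g\theta^\wedge e_z$. The choice $\theta=r_*$ gives $r_*=\alpha e_z$ for some real $\alpha$. The choice $\theta=e_y$ gives $\alpha Se_x=ge_x$. Since $e_x^TSe_x\ge0$, we get $\alpha>0$. So \eqref{eq:cone} holds with $c_j=g\kappa_j/\alpha$. \qed

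\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

We analyze \eqref{eq:tracker} with $\ddot x=u-ge_z$, which is the closed loop as long as \eqref{eq:monitor} holds. All constants are independent of $t_*$. Let
\[
z_1=\big(\tilde x,\ \tilde v/\kappa,\ w,\ \dot w/\kappa,\ \ddot w/\kappa^2\big),\qquad z_2=\big(B-I,\ \dot B/\kappa\big),\qquad\tilde g=\hat g-ge_z,
\]
with $z_2$ read as a vector. Near the reference, $y-ge_z=-H(t)\tilde x+O(\|\tilde x\|^2)$. Hence
\[
\kappa^{-1}\dot z_1=F_1(H(t))z_1+O\big(\kappa^{-2}\|z_2\|+\|z_1\|^2+\|\tilde g\|\big),\qquad
\kappa^{-1}\dot z_2=F_2z_2+O(\|z_1\|),
\]
where $F_1$, $F_2$ and the implied constants do not depend on $\kappa$ or $\lambda$. All eigenvalues of $F_2$ equal $-1$. Diagonalizing $H$ splits $F_1(H)$ into three blocks with characteristic polynomials
\[
s^2(s+1)^3+a(6s+1),\qquad 0<a\le\tfrac1{16},
\]
where $16La$ is an eigenvalue of $H$. The first column of the Routh array is
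\[
1,\quad 3,\quad\tfrac83,\quad 1-\tfrac{51}8a,\quad\tfrac a3\Big(17-\frac{8}{1-51a/8}\Big),\quad a,
\]
and all its entries are positive. So $F_1(H)$ is Hurwitz on the compact convex set $\mu_0I\le H\le LI$.

Let $P_1(H)$ and $P_2$ solve $F_l^TP_l+P_lF_l=-I$. The matrix $P_1(H(t))$ is uniformly positive definite, bounded and Lipschitz in $t$. The function $W=z_1^TP_1z_1+\kappa^{-2}z_2^TP_2z_2$ satisfies, almost everywhere,
\[
\kappa^{-1}\dot W\le-\Big(1-\frac C\kappa\Big)\|z_1\|^2-\frac{\|z_2\|^2}{\kappa^2}+\frac C{\kappa^2}\|z_1\|\|z_2\|+C\|z_1\|^3+C\|z_1\|\|\tilde g\| .
\]
Fix a large rational $\kappa$ and put $\varrho=\|(z_1,z_2)\|$. By Young's inequality, for small $\varrho$ we have $\dot W\le-\alpha\varrho^2+C\varrho\|\tilde g\|$, where $\alpha>0$ and $C$ do not depend on $\lambda$.

Next, let $\eta=\zeta-ge_z-\xi-\lambda\tilde v$. From \eqref{eq:tracker},
\[
\dot\eta=-\lambda\eta-\lambda^2\tilde v,\qquad\tilde g=\eta+\lambda\tilde v-(B-I)\xi .
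\]
The signal $\xi'=\xi-\lambda\dot x_d$ starts at zero and obeys $\dot\xi'=-\lambda\xi'-\lambda^2\dot x_d$. So $\|\xi\|\le2\lambda\sup\|\dot x_d\|$, and $\|\tilde g\|\le\|\eta\|+C\lambda\varrho$. Therefore
\[
\frac d{dt}\Big(W+\frac{\|\eta\|^2}{2\lambda^2}\Big)\le-(\alpha-C\lambda)\varrho^2+C\varrho\|\eta\|-\frac{\|\eta\|^2}\lambda .
\]
The right side is negative definite for a small rational $\lambda$. Hence the origin of $(z_1,z_2,\eta)$ is locally exponentially stable, uniformly in $t_*$, with some rate $\gamma>0$.

The initialization gives $\varrho+\|\eta\|\le Cd(t_*)$ at $t_*$, and \eqref{eq:tracker} gives $\mathcal M\le C(\varrho+\|\eta\|)$. Thus $\mathcal M(t)\le Cd(t_*)e^{-\gamma(t-t_*)}$ for small $d(t_*)$. Choose a positive rational $\epsilon\le\min\{\gamma,\epsilon_0/\kappa^2\}$, and then $\delta_1$ small enough. \qed

\end{document}
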